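# Nearly Linear Adaptivity Gaps in Stochastic Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic matching on a $k$-uniform hypergraph, edges exist independently with known probabilities, and a probed edge that exists must be matched. Baveja et al. (Algorithmica 80:3225–3252, 2018) obtain a $(k+\epsilon+o(1))$-approximation by fixing a list of edges in advance and probing each one that is still feasible. We show that, for large $k$, no algorithm of this form has ratio better than $k/2^{O(\sqrt{\log k})}$ against the optimal adaptive policy, regardless of its running time and of the relaxation it uses. The adaptivity gap of the problem is therefore $k^{1-o(1)}$. The same bound holds for algorithms that scan the edges once in uniformly random order, even if their decisions are fully adaptive. Moreover, $k^{1-o(1)}$ rounds of either kind are needed for a constant ratio. One example proves all three statements. It is $k$-partite and unweighted, has $2^{O(k)}$ edges of equal probability, and has no patience constraints.

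**Keywords** Stochastic optimization · Hypergraph matching · Adaptivity gap · Lower bounds

## 1 Introduction

An optimal policy for a multi-stage stochastic problem is a decision tree, and it may be far too large to write down. Approximation algorithms usually return something much simpler: an order in which to try the available actions. The worst-case loss from this restriction is the *adaptivity gap*, studied for packing problems by Dean et al. [9]. A small gap justifies searching only among simple policies. A large gap shows that no relaxation, rounding method or amount of computation can make them good.

We study this question for stochastic hypergraph matching [2,3]. An instance is a $k$-uniform hypergraph $(V,E)$ with a weight $w_e\ge 0$ and a probability $p_e$ for each edge. Edge $e$ exists with probability $p_e$, independently of the others, and we learn whether it exists only by probing it. An edge is *safe* if it is disjoint from all edges matched so far. Only safe edges may be probed, each at most once, and a probed edge that exists is matched irrevocably. There are no patience constraints, that is, no further limits on probing.

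The *value* of a policy is the expected weight of its matching, and OPT is the largest value of any adaptive policy. An algorithm is a $\rho$-approximation if its value is always at least $\mathrm{OPT}/\rho$. Thus the benchmark must itself probe and commit. We compare it with two classes of policies, with no bound on running time in either.

- A *list policy* chooses a sequence of distinct edges, possibly at random, before making any probe. It then probes each edge of the sequence that is safe when its turn comes. This class contains the non-adaptive policies of Gupta and Nagarajan [14].
- A *random-order policy* is shown a uniformly random permutation of $E$ and passes through it once. It may probe or skip each safe edge by any rule, using the whole permutation, all earlier outcomes and its own coins.

We write LIST and RO for the best values in these classes. The adaptivity gap is the supremum of $\mathrm{OPT}/\mathrm{LIST}$ over $k$-uniform instances.

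## 2 Related Work and Main Contributions

Bansal et al. [2] gave a $(k+1)$-approximation for this problem. Baveja et al. [3] improved the ratio to $k+\frac12+o(1)$ and then to $k+\epsilon+o(1)$. Their first algorithm, $\mathsf{SM}_3$, is a random-order policy whenever all $p_e\le 1/2$. Their second, $\mathsf{SM}_4$, is a list policy. Later algorithms based on random-order contention resolution, for graphs [6,18] and for hypergraphs [17], also make a single pass in random order.

These algorithms are analyzed against a linear program. As noted in [3], that program cannot in general certify a ratio below $k-1+1/k$ [12]. This is a limitation of the relaxation only: the examples are deterministic, so a list policy is optimal on them. The same holds for the $\Omega(k)$ hardness of approximation inherited from $k$-set packing [16], which concerns polynomial time and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Both facts leave open whether ideally chosen sampling probabilities, attenuation factors and orders come within a constant factor of OPT. We show that they can improve on [3] by at most a factor $k^{o(1)}$.

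**Theorem 1** *There is an absolute constant $c$ such that, for every sufficiently large $k$, there is a $k$-partite $k$-uniform instance $H_k$ with*
$$\mathrm{OPT}\ \ge\ \frac{k}{2^{c\sqrt{\log k}}}\cdot \mathrm{LIST}.$$
*The instance has $2^{O(k)}$ edges, all of weight $1$ and all with the same positive probability.*

**Theorem 2** *On the same instance, $\mathrm{OPT}\ge k\,2^{-c\sqrt{\log k}}\cdot \mathrm{RO}$.*

Both ratios are at most $k+1$ on every instance (Lemma 1), so the exponent of $k$ is optimal.

An *$r$-round policy* works in $r$ rounds. At the start of a round it examines all outcomes so far. It then runs a list policy, or a random-order policy with a fresh permutation, on the edges that are unprobed and safe. Rounds of lists were studied for covering problems by Ghuge et al. [13].

**Theorem 3** *On $H_k$, every $r$-round policy has value at most $r\cdot 2^{c\sqrt{\log k}}\cdot\mathrm{OPT}/k$. In particular, a constant-factor approximation needs at least $k^{1-o(1)}$ rounds.*

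We are not aware of an earlier super-constant lower bound on the adaptivity gap of this problem. Two lines of work are closest.

The first concerns probing under an *outer* constraint, which restricts the set of elements that may be probed. Bradac et al. [5] prove adaptivity gaps of $\Omega(\sqrt k)$ for intersections of $k$ matroids and of $k$ for $k$-extendible systems; see also Rubinstein and Singla [19] for general set systems. In [5] the solution is selected after probing ends, so the gap disappears when the outer constraint is removed. Our instance has no outer constraint, and its gap comes from commitment. In the language of [14], its only constraint is an inner intersection of $k$ partition matroids.

The second concerns prophet inequalities for intersections of $k$ partition matroids. Following Kleinberg and Weinberg [15] and Saxena et al. [20], Fotakis et al. [11] proved a lower bound of $\Omega(k/\log k)$, and one of $k\,e^{-O(\sqrt{\log k})}$ for i.i.d. Bernoulli values in every arrival order. Their benchmark sees all outcomes in advance. A lower bound against that benchmark does not imply one against OPT, since the adaptive policy may fall equally short of it.

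Our construction has a grid of *cells*, each of which can contribute one edge to the matching. The edge found at a cell carries a random *output*, and edges at certain later cells must carry a correct copy of it. Outputs are collected in *registers*. All cells that read a register must agree on its entire content, so the first matched reader fixes the content for the rest. However, the safety of that first reader depends on only half of the outputs in the register. An adaptive policy knows the other half, whereas a list has to guess it. A wrong guess excludes every reader that depends on the other half.

To enforce agreement with small edges we use the covering families of Alon and Alweiss [1], with a bound of Behrend type [4] (Lemma 3). Such families underlie the prophet lower bound in [20], and the loss in Lemma 3 has the same form as the loss in [11]. We do not claim that lemma as new. Our contribution is the register construction and its analysis.

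**Notation** Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\mathbb Z_s$ denotes the integers modulo $s$.

## 3 Preliminaries

We generate a random permutation by giving each edge an independent uniform *time* in $[0,1]$. We first recall the upper bound of [2].

**Lemma 1** *Every $k$-uniform instance satisfies $\min(\mathrm{LIST},\mathrm{RO})\ge \mathrm{OPT}/(k+1)$.*

*Proof* Let $y_e$ be the probability that an optimal policy probes $e$. Then $\mathrm{OPT}=\sum_e w_ey_ep_e$, and $\sum_{e\ni v}y_ep_e\le1$ for each vertex $v$. Sample each edge $e$ independently with probability $y_e$, and probe the sampled edges in random order when they are safe. This policy lies in both classes. A sampled edge $e$ with time $x$ is safe with probability at least
$$\prod_{f\ne e:\ f\cap e\neq\emptyset}(1-xy_fp_f)\ \ge \prod_{f\ne e:\ f\cap e\neq\emptyset}(1-x)^{y_fp_f}\ \ge\ (1-x)^k .$$
Integrating over $x\in[0,1]$ gives $1/(k+1)$. □

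Fix a list. For a set $S$ of its edges, let $\mathrm{Gr}(S)$ be the matching obtained by scanning $S$ in list order and accepting each edge disjoint from those already accepted. The list policy returns $\mathrm{Gr}(G)$, where $G$ is the set of listed edges that exist. Let $\mathrm{Int}(e)$ be the set of edges that intersect $e$, including $e$ itself.

**Lemma 2** *Deleting from $S$ any edges outside $\mathrm{Gr}(S)$ does not change $\mathrm{Gr}(S)$. If $e\in\mathrm{Gr}(S)$, then $\mathrm{Gr}(S)=\{e\}\cup\mathrm{Gr}(S\setminus\mathrm{Int}(e))$.*

*Proof* A rejected edge affects no later decision, which gives the first claim. If $e$ is accepted, all other edges of $S\cap \mathrm{Int}(e)$ are rejected and may be deleted. After that, $e$ meets no remaining edge and affects no decision. □

The next lemma is proved in Appendix A.

**Lemma 3** *For all integers $N\ge s\ge2$ there are an integer $K\le N\cdot 2^{O(\sqrt{\log N})}$ and a map $\varphi:\{0,1\}^N\to\mathbb Z_s^K$ such that, whenever $x\ne y$, every element of $\mathbb Z_s$ occurs as a coordinate of $\varphi(x)-\varphi(y)$.*

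We also use the Chernoff bound $\Pr[Y\ge2\mu]\le \exp(-\mu/3)$ for a binomial random variable $Y$ with mean $\mu$.

## 4 The Hard Instance

Fix an integer $h\ge2$, to be chosen from $k$ in Sect. 5, and put
$$s=2^h,\qquad \Delta=33h^2,\qquad \ell=3h,\qquad \Sigma=\{0,1\}^\ell,\qquad Q=|\Sigma|^{2\Delta}.$$
Note that $|\Sigma|=s^3$ and $\Delta\ge132$.

### 4.1 Cells and Registers

Consider a grid of $s^2$ *cells*, with rows indexed by $[s]$ and columns by $\mathbb Z_s$. A *register* $C$ is a triple $(W_C,R_C^0,R_C^1)$ of pairwise disjoint sets of cells with two properties:

1. Each of $W_C$ and $R_C^0\cup R_C^1$ contains exactly one cell from every column.
2. Every cell of $W_C$ lies in an earlier row than every cell of $R_C^0\cup R_C^1$.

The cells of $W_C$ *write* $C$, and the cells of $R_C^0\cup R_C^1$ *read* $C$. A *tiling* is a family of $s/2$ registers such that every cell belongs to exactly one of them.

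**Lemma 4** *There are $\Delta$ tilings with the following property. For every set $J$ of at least $17s$ cells, some register $C$ in these tilings has all three of $W_C$, $R^0_C$ and $R^1_C$ intersecting $J$.*

The proof is in Appendix B. We fix such tilings and regard registers from different tilings as distinct. There are $s\Delta/2$ registers, and each cell belongs to exactly $\Delta$ of them.

### 4.2 The Hypergraph

A *content* of a register $C$ is a map $X:W_C\times\{0,1\}\to\Sigma$. We also view it as a string of $N=2s\ell$ bits. The instance has one edge $e$ for every choice of the following data:

- a cell $u(e)$;
- an *input*, which is a content $X^e_C$ for each register $C$ that $u(e)$ reads;
- an *output*, which is a symbol $\sigma^e_{C,b}\in\Sigma$ for each register $C$ containing $u(e)$ and each $b\in\{0,1\}$.

Only the output symbols for registers that $u(e)$ writes will affect intersections. The others ensure that every cell has exactly $Q$ possible outputs. We call the $Q$ edges with a given cell and a given input a *bundle*. Each edge has weight $1$ and probability $1/Q$, so a bundle contains one existing edge in expectation.

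Take $K$ and $\varphi$ from Lemma 3 for these $N$ and $s$, and let $k_h=2+\Delta(K+s\ell)$. For an absolute constant $c_1>0$,
$$k_h\le 2^{\,h+c_1\sqrt h}. \tag{1}$$

**Lemma 5** *For every $k\ge k_h$, the edges above can be realized as distinct edges of a $k$-partite $k$-uniform hypergraph in which two distinct edges intersect if and only if they can be named $e,f$ so that one of the following holds:*

*(a) $u(e)=u(f)$;*

*(b) $u(e)$ and $u(f)$ both read a register $C$, and $X^e_C\ne X^f_C$;*

*(c) $u(e)\in W_C$ and $u(f)\in R^b_C$ for some $C$ and $b$, and $\sigma^e_{C,b}\neq X^f_C(u(e),b)$.*

*Proof* We specify the vertex of each edge in each of $k$ disjoint parts. Wherever no vertex is specified, the edge receives a vertex that lies in no other edge.

In the first part, $e$ receives the vertex $u(e)$. This gives (a), and it remains to consider edges of different cells.

For each tiling and each $\gamma\in[K]$ there is one part. Suppose $u(e)$ lies in column $i$ and reads the register $C$ of this tiling. Then $e$ receives the vertex $(C,\gamma,\varphi(X^e_C)_\gamma+i)$. Different readers of $C$ lie in different columns $i\ne i'$. Their edges $e,f$ share one of these vertices exactly when $i'-i$ is a coordinate of $\varphi(X^e_C)-\varphi(X^f_C)$. By Lemma 3, this happens exactly when $X^e_C\ne X^f_C$. This gives (b).

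For each tiling, each $\delta\in\mathbb Z_s$ and each $q\in[\ell]$ there is one more part. In every register $C$ of the tiling, pair the writer $t$ in each column $i$ with the reader $v$ in column $i+\delta$. Let $b$ be such that $v\in R^b_C$.

- An edge $e$ of $t$ receives $(C,t,v,q,\alpha)$, where $\alpha$ is bit $q$ of $\sigma^e_{C,b}$.
- An edge $f$ of $v$ receives $(C,t,v,q,1-\beta)$, where $\beta$ is bit $q$ of $X^f_C(t,b)$.

These vertices coincide exactly when $\alpha\ne\beta$. Every writer of $C$ is paired with every reader of $C$ for exactly one $\delta$, which gives (c).

We have used $k_h-1$ parts. At least one part remains, and its private vertices make the edges distinct. □

The number of edges is at most $s^2\,2^{N\Delta}Q=2^{O(s\ell\Delta)}=2^{O(k)}$. By (a), every matching has at most $s^2$ edges.

The following terms apply to a run of any policy. A register is *open* until an edge of one of its readers is matched. That edge *seals* the register. By (b), once $f$ has sealed $C$, every safe edge $e$ of a reader of $C$ has $X^e_C=X^f_C$. A matched edge that seals no register is *ordinary*. Since each register is sealed at most once,
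$$\text{at most } s\Delta/2 \text{ matched edges are not ordinary.} \tag{2}$$

### 4.3 An Adaptive Policy

Algorithm 1 copies the outputs it has seen into the registers.

> **Algorithm 1:** Row-by-row probing
>
> 1. Visit the cells in order of increasing row, and perform Steps 2 and 3 at each cell $u$.
> 2. For each register $C$ that $u$ reads, each $t\in W_C$ and each $b\in\{0,1\}$, set $X_C(t,b)=\sigma^e_{C,b}$ if $t$ has a matched edge $e$. Otherwise set $X_C(t,b)=0^\ell$.
> 3. Probe the edges of the bundle of $u$ with input $(X_C)$ until one exists or the bundle is exhausted.

**Lemma 6** $\mathrm{OPT}\ge(1-1/\mathrm e)\,s^2$.

*Proof* We check that every edge probed in Step 3 is safe. Case (a) does not arise, since we stop at the first success. All writers of a register are visited before all its readers. Hence all readers use the same content, which excludes (b). That content agrees with the matched edges of the writers, which excludes (c) when $u$ is the reader. When $u$ is the writer, no reader has been visited yet.

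Each cell therefore obtains an edge with probability $1-(1-1/Q)^Q\ge1-1/\mathrm e$. □

## 5 List Policies

A randomized list policy is a mixture of deterministic ones, so we fix an arbitrary deterministic list. For a register $C$, a writer $t\in W_C$ and a bit $b$, let $B(C,t,b)$ be the event that all of the following hold at the end of the run:

- $t$ has an ordinary matched edge $e$;
- $C$ was sealed by an edge $f$ with $u(f)\in R^{1-b}_C$;
- $X^f_C(t,b)=\sigma^e_{C,b}$.

In this event $f$ carries a correct copy of a symbol on which its safety did not depend. We make no assumption about which of $e$ and $f$ comes first in the list.

**Lemma 7** $\Pr[B(C,t,b)]\le1/|\Sigma|$.

*Proof* Let $G$ be the set of listed edges that exist, and let $G^-$ be obtained from $G$ by removing the edges of cell $t$. We condition on $G^-$. Each edge of $t$ still exists with probability $1/Q$.

*Step 1: the input of $e$ is determined by $G^-$.* Suppose $t$ has an ordinary matched edge $e$. All other edges of $t$ in $G$ are rejected, so $\mathrm{Gr}(G)=\mathrm{Gr}(G^-\cup\{e\})$ by Lemma 2. The runs on $G$ and on $G^-$ thus accept the same edges before the position of $e$. Since $e$ is ordinary, every register that $t$ reads is sealed before that position, and so it is sealed by the same edge in both runs. The input of $e$ consists of the contents carried by these sealing edges.

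Hence $G^-$ determines a single bundle $\{e_\sigma\}$ of $t$, indexed by the $Q$ outputs $\sigma$, that must contain $e$. (If the run on $G^-$ leaves open a register that $t$ reads, then $B(C,t,b)$ is impossible and we are done.)

*Step 2: reduction to counting.* For each output $\sigma$ define
$$S_\sigma=G^-\setminus\mathrm{Int}(e_\sigma).$$
Let $f_\sigma$ be the first edge of $\mathrm{Gr}(S_\sigma)$ that belongs to a reader of $C$, if there is one. Call $\sigma$ *predicted* if $f_\sigma$ is defined, $u(f_\sigma)\in R_C^{1-b}$, and $X_C^{f_\sigma}(t,b)=\sigma_{C,b}$. The set of predicted outputs depends only on $G^-$.

If $e_\sigma$ is matched, Lemma 2 shows that the final matching is $\{e_\sigma\}\cup\mathrm{Gr}(S_\sigma)$. Since $t$ does not read $C$, the edge that seals $C$, if any, is then $f_\sigma$. So $B(C,t,b)$ implies that $e_\sigma$ exists for some predicted $\sigma$, and
$$\Pr[B(C,t,b)\mid G^-]\le\frac{|\{\sigma:\sigma\text{ is predicted}\}|}{Q}. \tag{3}$$

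*Step 3: few outputs are predicted.* Suppose that $\sigma$ and $\sigma'$ are both predicted and agree outside the coordinate $(C,b)$. By Lemma 5, every edge in the symmetric difference of $S_\sigma$ and $S_{\sigma'}$ belongs to a cell of $R^b_C$. By symmetry we may assume that $f_\sigma$ is no later in the list than $f_{\sigma'}$. Then neither of the runs on $S_\sigma$ and $S_{\sigma'}$ accepts an edge of a reader of $C$ before $f_\sigma$.

By induction along the list, the two runs accept the same edges before $f_\sigma$. Indeed, an edge in the symmetric difference is accepted by neither run, and an edge in both sets is compared with the same accepted edges in both.

Since $u(f_\sigma)\in R^{1-b}_C$, the edge $f_\sigma$ also lies in $S_{\sigma'}$, and so both runs accept it. Therefore $f_{\sigma'}=f_\sigma$, and
$$\sigma_{C,b}=X_C^{f_\sigma}(t,b)=\sigma'_{C,b}.$$
Thus $\sigma=\sigma'$.

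Each setting of the coordinates other than $(C,b)$ therefore extends to at most one predicted output. At most $Q/|\Sigma|$ outputs are predicted, and the lemma follows from (3). □

**Lemma 8** $\mathrm{LIST}\le2s\Delta$.

*Proof* Let $J$ be the set of cells with an ordinary matched edge, and suppose that $|J|\ge17s$. By Lemma 4, there is a register $C$ such that $J$ meets $W_C$, $R^0_C$ and $R^1_C$. In particular $C$ is sealed by some edge $f$. Define $b$ by $u(f)\in R^{1-b}_C$.

Let $e$ be the matched edge of a cell $t\in J\cap W_C$, and let $g$ be the matched edge of a cell in $J\cap R^b_C$. The edges $e,f,g$ are pairwise disjoint, so (b) and (c) give
$$X^f_C(t,b)=X^g_C(t,b)=\sigma^e_{C,b}.$$
Hence $B(C,t,b)$ occurs.

There are $(s\Delta/2)\cdot s\cdot2=s^2\Delta$ triples $(C,t,b)$. By Lemma 7,
$$\Pr[|J|\ge17s]\le s^2\Delta/s^3=\Delta/s.$$
Together with (2), this bounds the expected size of the matching by
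$$\frac{s\Delta}{2}+17s+s^2\cdot\frac{\Delta}{s}\ \le\ 2s\Delta .$$
□

It remains to choose $h$.

*Proof of Theorem 1* Let $h$ be the largest integer with $2^{h+c_1\sqrt h}\le k$. For large $k$ we have $2\le h\le\log k$, and $k\ge k_h$ by (1). Let $H_k$ be the instance given by Lemma 5. The maximality of $h$ gives $s>k\,2^{-1-c_1\sqrt{1+\log k}}$. By Lemma 6, for a suitable absolute constant $c$,
$$\frac{\mathrm{OPT}}{2s\Delta}\ \ge\ \frac{(1-1/\mathrm e)\,s}{66h^2}\ \ge\ \frac{k}{2^{c\sqrt{\log k}}}. \tag{4}$$
Lemma 8 completes the proof. □

## 6 Random-Order and Multi-Round Policies

### 6.1 A Single Pass in Random Order

A random-order policy knows all earlier outputs, so it does not have to guess. Its difficulty is one of timing. Call a cell *ready* at a given time if all registers it reads are sealed and all registers it writes are open.

**Lemma 9** *At any time, fewer than $17s$ cells are ready.*

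*Proof* Otherwise, by Lemma 4, some register has both a ready writer and a ready reader. It would be both open and sealed. □

**Lemma 10** $\mathrm{RO}\le s\Delta$.

*Proof* Divide $[0,1]$ into $s$ windows of equal length. Call the edge times *balanced* if every bundle has at most $2Q/s$ edges in each window. There are at most $s^22^{N\Delta}=s^22^{6sh\Delta}$ bundles. By the Chernoff bound, the times are unbalanced with probability at most
$$s^3\,2^{6sh\Delta}\exp\!\left(-\frac{Q}{3s}\right)\le\frac1s .$$
Here we used $Q=s^{6\Delta}\ge21s^3\Delta$, which gives $Q/(3s)\ge 7s^2\Delta\ge6sh\Delta+4h$. Unbalanced times thus contribute at most $s$ to the value.

Now fix balanced times. We classify each probe of an edge of a cell $u$ by the state just before the probe.

1. *Some register that $u$ reads is open.* A success seals that register. By (2), at most $s\Delta/2$ probes of this kind succeed.

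2. *All registers that $u$ reads are sealed, and so is some register that $u$ writes.* All such probes at $u$ lie in one bundle. Let $C$ be an earliest-sealed register that $u$ writes, and let it be sealed by $f$ with $u(f)\in R^b_C$. By (c), every edge $e$ probed in this state has $\sigma^e_{C,b}=X^f_C(u,b)$. So there are at most $Q/s^3$ such probes at $u$, and at most $Q/s$ in total.

3. *The cell $u$ is ready.* Again all such probes at $u$ lie in one bundle. Sealed registers stay sealed, so the times at which $u$ is ready form an interval, possibly empty. Let $\tau_u$ be its length. The interval meets at most $s\tau_u+2$ windows, and Lemma 9 gives $\sum_u\tau_u\le17s$. The number of probes of this kind is therefore at most
$$\sum_u\frac{2Q}{s}\,(s\tau_u+2)\ \le\ 38sQ .$$

These bounds hold in every run. Each probe succeeds with probability $1/Q$, conditioned on the times and on the history. Probes of the last two kinds therefore yield at most $38s+1$ edges in expectation. Altogether,
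$$\mathrm{RO}\le s+\frac{s\Delta}{2}+38s+1\le s\Delta .$$
□

*Proof of Theorem 2* Combine Lemma 10 with (4). □

### 6.2 Several Rounds

*Proof of Theorem 3* Condition on the history before a round, and let $E'$ be the set of unprobed safe edges. These edges still exist independently with probability $1/Q$. During the round, an edge of $E'$ is safe exactly when it avoids the edges matched in that round. The round is therefore distributed as a list policy or a random-order policy on a fresh copy of $H_k$ that ignores the edges outside $E'$. By Lemmas 8 and 10, its expected gain is at most $2s\Delta$. Summing over the rounds and applying (4) proves the theorem. □

Algorithm 1 can be run as $s$ lists, one for each row. On this instance, the number of rounds needed for a constant-factor approximation therefore lies between $\Omega(s/\log^2s)$ and $s$.

## 7 Conclusion

The adaptivity gap of stochastic matching on $k$-uniform hypergraphs lies between $k/2^{O(\sqrt{\log k})}$ and the bound $k+\epsilon+o(1)$ of [3]. Up to a factor $k^{o(1)}$, the two hypergraph algorithms of [3] have the best guarantee available to list policies and to random-order policies, even when the comparison is with OPT itself.

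Two questions remain. The first is whether the gap is $\Theta(k)$. Apart from powers of $\log k$, our entire loss comes from Lemma 3. The second concerns policies that choose a fixed order and then skip edges adaptively. Our theorems do not cover this class, and Algorithm 1 belongs to it. On $H_k$, the choice of order and the freedom to skip are each of little use without the other. We do not know whether the two together always come within a polylogarithmic factor in $k$ of OPT.

## Appendix A: Proofs for Sect. 3

### A.1 Proof of Lemma 3

Alon and Alweiss [1], following Gargano et al. [8], obtain different residues from the first and the last position at which two words differ. Here the positions form a grid, and we use an extreme differing position in each of $s$ directions. The directions lie on a sphere, as in Behrend's construction [4].

*Proof* Let
$$d=\lceil\sqrt{\log N}\rceil+2,\qquad n=\lceil(dN)^{1/(d-2)}\rceil,\qquad \Gamma=[n]^d.$$
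The squared Euclidean norm takes at most $dn^2$ values on $\Gamma$. Some value is therefore taken at least $n^{d-2}/d\ge N\ge s$ times. Choose distinct points $z_\rho\in\Gamma$ of equal norm, one for each $\rho\in\mathbb Z_s$.

Identify the $N$ bit positions with distinct points of $\Gamma$. A string $x$ becomes a function $\mathbb Z^d\to\{0,1\}$ that vanishes at all other points. For $\gamma\in\Gamma+\Gamma$ put
$$\psi(x)_\gamma=\sum_{\rho\in\mathbb Z_s}\rho\cdot x(\gamma-z_\rho)\ \in\mathbb Z_s,$$
and let $\varphi(x)=(\psi(x),-\psi(x))$.

Let $x\neq y$ and $\rho\in\mathbb Z_s$. Among the points at which $x$ and $y$ differ, choose $m$ to maximize $\langle m,z_\rho\rangle$. For $\rho'\ne\rho$, equality of norms gives
$$\langle z_\rho-z_{\rho'},z_\rho\rangle=\tfrac12\|z_\rho-z_{\rho'}\|^2>0 .$$
Hence $x$ and $y$ agree at $m+z_\rho-z_{\rho'}$. At the coordinate $\gamma=m+z_\rho$, all terms of $\psi(x)_\gamma-\psi(y)_\gamma$ cancel except one, leaving $\rho\,(x(m)-y(m))=\pm\rho$. So $\rho$ is a coordinate of $\varphi(x)-\varphi(y)$.

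Finally, $n\le2(dN)^{1/(d-2)}$ and $d\ge3$, so
$$K\le2(2n)^d\le2\cdot4^d\,d^3\,N^{1+2/(d-2)}=N\cdot2^{O(\sqrt{\log N})}.$$
□

## Appendix B: Proofs for Sect. 4

### B.1 Proof of Lemma 4

We join the two halves of every dyadic block of rows at random, in the spirit of the depth-robust graphs of Erdős et al. [10]. The argument is a standard use of the probabilistic method [7].

*Proof* For each of the $h$ values $a\in\{1,2,4,\dots,s/2\}$, partition the grid into $s/(2a)$ *blocks* of $2a$ consecutive rows. There are $s-1$ blocks in all. Each block has a first half $A$ and a second half $Z$, of $a$ rows each.

A *trial* splits a block into $a$ registers as follows. In each column, number the cells of $A$ by a uniformly random bijection to $[a]$, and do the same for the cells of $Z$. Also give each cell of $Z$ a uniformly random bit. All these choices are independent. In register $i$, the set $W$ consists of the cells of $A$ numbered $i$, and $R^b$ consists of the cells of $Z$ numbered $i$ whose bit is $b$.

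One trial in every block of a given size produces a tiling. We produce $33h$ independent tilings for each size, giving $\Delta$ tilings in all.

Fix a block, and fix sets $J_A\subseteq A$ and $J_Z\subseteq Z$ of exactly $16a$ cells each. Say that a trial *fails* if none of its registers has all three of $W,R^0,R^1$ meeting $J_A\cup J_Z$. In that case there are a role among $W,R^0,R^1$ and a set $U\subseteq[a]$ with $|U|\ge a/3$ such that, in every register numbered in $U$, the set with that role misses $J_A\cup J_Z$.

Fix $U$. Any $j$ given cells of one half all receive numbers outside $U$ with probability at most $(2/3)^j$. This is because the columns are independent, and within a column the numbers are drawn without replacement. For the role $W$, the probability of missing is thus at most $(2/3)^{16a}$. For the role $R^b$, we condition on the bits and then average over them, obtaining the bound
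$$\left(\tfrac12+\tfrac12\cdot\tfrac23\right)^{16a}=\left(\tfrac56\right)^{16a}.$$
Since $(5/6)^{16}<1/16$, a trial fails with probability at most $3\cdot2^a\cdot16^{-a}\le2^{-a}$. All $33h$ trials in the block fail with probability at most $s^{-33a}$.

The number of pairs $(J_A,J_Z)$ in the block is
$$\binom{as}{16a}^2\le\left(\frac{\mathrm e s}{16}\right)^{32a}\le s^{32a}.$$
So the probability that all trials fail for some pair in this block is at most $s^{-a}\le1/s$. There are only $s-1$ blocks. We may therefore fix the tilings so that every pair in every block has a trial that does not fail.

Now let $|J|\ge17s$. It suffices to find a block, of $2a$ rows say, in which both halves contain at least $16a$ cells of $J$. Suppose there is none. Start from the whole grid, discard a half that contains fewer than $16a$ cells of $J$, and repeat in the other half until one row is left. This discards fewer than
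$$16\left(\tfrac s2+\tfrac s4+\dots+1\right)<16s$$
cells of $J$, and the last row contains at most $s$. Hence $|J|<17s$, a contradiction. □

## References

1. Alon, N., Alweiss, R.: On the product dimension of clique factors. arXiv:1905.10483 (2019)
2. Bansal, N., Gupta, A., Li, J., Mestre, J., Nagarajan, V., Rudra, A.: When LP is the cure for your matching woes: improved bounds for stochastic matchings. Algorithmica **63**(4), 733–762 (2012)
3. Baveja, A., Chavan, A., Nikiforov, A., Srinivasan, A., Xu, P.: Improved bounds in stochastic matching and optimization. Algorithmica **80**, 3225–3252 (2018)
4. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
5. Bradac, D., Singla, S., Zuzic, G.: (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461 (2019)
6. Brubach, B., Grammel, N., Ma, W., MacRury, C., Srinivasan, A.: Improved guarantees for offline stochastic matching via new ordered contention resolution schemes. arXiv:2106.06892 (2021)
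7. Alon, N., Spencer, J.H.: The Probabilistic Method, 3rd edn. Wiley (2008)
8. Gargano, L., Körner, J., Vaccaro, U.: Sperner capacities. Graphs Comb. **9**, 31–46 (1993)
9. Dean, B.C., Goemans, M.X., Vondrák, J.: Adaptivity and approximation for stochastic packing problems. In: Proceedings of SODA (2005)
10. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Comput. Math. Appl. **1**, 365–369 (1975)
11. Fotakis, D., Platanos, C., Tolias, T.: A nearly tight lower bound for matroid intersection prophet inequalities. arXiv:2609.20696 (2026)
12. Füredi, Z., Kahn, J., Seymour, P.D.: On the fractional matching polytope of a hypergraph. Combinatorica **13**(2), 167–180 (1993)
13. Ghuge, R., Gupta, A., Nagarajan, V.: The power of adaptivity for stochastic submodular cover. arXiv:2106.16115 (2021)
14. Gupta, A., Nagarajan, V.: A stochastic probing problem with applications. In: Proceedings of IPCO (2013). arXiv:1302.5913
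15. Kleinberg, R., Weinberg, S.M.: Matroid prophet inequalities. In: Proceedings of STOC (2012)
16. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In: Proceedings of STOC (2025)
17. Ma, W., MacRury, C., Zhang, J.: Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378 (2024)
18. Pollner, T., Roghani, M., Saberi, A., Wajc, D.: Improved online contention resolution for matchings and applications to the gig economy. arXiv:2205.08667 (2022)
19. Rubinstein, A., Singla, S.: Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437 (2026)
20. Saxena, R.R., Velusamy, S., Weinberg, S.M.: An improved lower bound for matroid intersection prophet inequalities. In: Proceedings of ITCS (2023)
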